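# A Square-Root Law for Auditing Model Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor of an AI ecosystem must decide, from noisy queries, whether a model is a mixture of its peers or lies at distance at least $\gamma$ from every such mixture. Here we determine the cost of this decision, up to logarithmic factors, in the local linear model of You (2026), for every number of models $N$ and every feature dimension $d$. With features ranging over the unit ball, noise level $\sigma\ge\gamma$ and $m=\min(N,d)$, the minimax number of queries per model is
$$\widetilde\Theta\big(\sigma^2\gamma^{-2}(d\sqrt m+m^2)\big).$$
First, we attain this rate with a two-round protocol that estimates all distances between mixtures at once. Second, we prove a matching lower bound for a single yes-or-no audit with unlimited adaptivity. Third, we show that designs chosen in advance need $\widetilde\Theta(\sigma^2\gamma^{-2}dm)$ queries. Thus, for $N\le d^{2/3}$, one round of feedback reduces the dependence on ecosystem size from $N$ to $\sqrt N$, and further feedback saves at most logarithmic factors. The previously proposed law $d\sigma^2\gamma^{-2}\log(Nd/\delta)$ is not the minimax rate.

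## Introduction

An organisation that maintains many models needs to know which of them could be replaced by routing traffic to the others. You [1] made this a statistical question. All models are queried under matched interventions, and the uniqueness of a target is measured by its peer-inexpressible residual (PIER), the part of its response left after projection onto the convex hull of its peers. Since the auditor chooses the interventions, the central quantitative question is how many queries the best choice requires.

For a local linear model, [1] proposes the scaling law $d\sigma^2\gamma^{-2}\log(Nd/\delta)$, where $\delta$ is the error probability. The supporting upper bound repeats a fixed design and has a constant that depends on the $d\times d$ design matrix. The lower bound concerns one dimension and peers that are all zero. These results settle the roles of $\sigma$, $\gamma$ and $\delta$. They leave open the dependence on the size and dimension of the ecosystem, and whether it helps to choose queries in the light of earlier answers.

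Related work covers the extremes. With one peer, the problem is to test or estimate the norm of a vector. Maiti, Xu and Jamieson [2] do this with $O(d\sigma^2\gamma^{-2})$ queries at fixed confidence, and Meisami [3] shows that randomised non-adaptive designs lose only a factor $\log d$. For a fixed isotropic design, Blanchard, Carpentier and Gutzeit [4] use the moment-matching priors of Juditsky and Nemirovski [5] to show that testing membership in an orthant is almost as hard as estimation. That construction fails against an active auditor, who can inspect a few coordinates with high precision. Meisami [3] extends moment matching to adaptive value estimation on the hypercube, where no query can concentrate on a coordinate. Convex hull membership has also been studied as a bandit problem [6,7], in which the learner chooses a distribution to sample but not a direction to measure.

We determine the minimax rate for all $N$ and $d$ when queries may point in any direction. The upper bound combines deflation and sketching at a sequence of scales. The lower bound rests on an ecosystem whose own coefficients create noise that repeated queries cannot remove.

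The Results section states the law and explains its origin. The Methods section specifies the protocol. Formal statements and complete proofs are in the Appendix.

## Results

### The Auditing Problem

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $N\ge2$, $d\ge1$, $0<\gamma\le\sigma$, $0<\delta\le1/4$, and
$$m=\min(N,d),\qquad \Lambda=\log(eNd/\delta).$$
The symbol $\widetilde\Theta$ suppresses powers of $\Lambda$.

As in [1], model $j$ responds to an input–dose pair by $Y_j(x,\theta)=\phi(x,\theta)^\top\beta_j$, where the feature map $\phi$ is known. The unknown coefficients form the columns of $B\in\mathbb R^{d\times N}$. We scale the set $\mathcal F$ of attainable features to lie in the unit ball. The auditor has *full control* if $\mathcal F$ contains every unit vector.

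A *query* selects $u\in\mathcal F$, evaluates every model once, and returns
$$B^\top u+\varepsilon\in\mathbb R^N.$$
All noise entries are independent, centred and sub-Gaussian with variance proxy $\sigma^2$. The uniqueness margin of a target $t$ is
$$\rho_t=\operatorname{dist}\big(\beta_t,\operatorname{conv}\{\beta_j:j\ne t\}\big).$$
An *audit* is a possibly randomised procedure that distinguishes $\rho_t=0$ from $\rho_t\ge\gamma$ with error probability at most $\delta$, for every $B$ satisfying either condition. Its cost is its maximum number of queries. It is *non-adaptive* if its queries do not depend on the responses.

### Two Rounds Recover the Geometry of the Ecosystem

Under full control, Appendix A.1 shows that two batches containing at most
$$C\,\frac{\sigma^2}{\gamma^2}\big(d\sqrt m\,\Lambda^4+m^2\big)\tag{1}$$
queries yield a function $\widehat r$ such that, with probability at least $1-\delta$,
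$$\big|\widehat r(w)-\|Bw\|\big|\le\gamma/4\qquad\text{whenever }\|w\|_1\le2.\tag{2}$$

A difference of two probability vectors has $\ell_1$ norm at most two. Hence (2) estimates the margin of every target against every subset of peers to within $\gamma/4$, and thresholding at $\gamma/2$ gives an audit. Approximately minimising $\widehat r$ gives routing weights whose residual is within $\gamma$ of the optimum. The same data remain valid along any pruning sequence, including one chosen after seeing the results.

The first batch observes $B$ through random projections of decreasing dimension, each with noise variance $1/k$ and at cost about $dk$, in units where $\sigma=\gamma=1$. Large components of the ecosystem are located in the early, high-dimensional projections. They must then be measured precisely, but this is cheap because projection has barely attenuated them. Small components are located later and are more attenuated, but they need less precision. These effects balance. At cost about $dk$, the second batch estimates each level's contribution to the inner products between models with error about $\sqrt N/k$. Taking $k$ near $\sqrt N$ gives the first term of (1).

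### The Rate Is Minimax Optimal

Appendix C.2 shows that, under Gaussian noise, every audit needs at least
$$c\,\frac{\sigma^2}{\gamma^2}\,\frac{d\sqrt m+m^2}{\log^4(2m)}\tag{3}$$
queries. This holds for every feature set in the unit ball and any amount of adaptivity. Deciding whether one model is unique therefore costs as much, up to logarithms, as estimating the entire geometry in (2). The $m^2$ term persists when all peers are known exactly.

The hard ecosystem is the projection of a simplex onto a subspace in which every vector is spread over many coordinates. The target is the projection of a random vector. A hidden half of its coordinates are Gaussian, and the others follow one of two laws with matching moments. An auditor with a small budget learns too little about the hidden half to avoid it. Those coordinates then act as persistent noise, which makes the two laws indistinguishable. Hiding this ecosystem in a random subspace of $\mathbb R^d$ produces the $d\sqrt m$ term.

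### Adaptivity Gives a Polynomial Saving

Under full control, Appendices A.2 and C.2 place the optimal non-adaptive cost between
$$c\,\frac{\sigma^2}{\gamma^2}\frac{dm}{\log^4(2m)}\qquad\text{and}\qquad C\,\frac{\sigma^2}{\gamma^2}\,d(m+\Lambda).\tag{4}$$
Omitting logarithms and the factor $\sigma^2/\gamma^2$, the rates are as follows.

| Ecosystem size | Adaptive cost | Non-adaptive cost | Saving |
|---|---|---|---|
| $N\le d^{2/3}$ | $d\sqrt N$ | $dN$ | $\sqrt N$ |
| $d^{2/3}\le N\le d$ | $N^2$ | $dN$ | $d/N$ |
| $N\ge d$ | $d^2$ | $d^2$ | $1$ |

The saving peaks at $d^{1/3}$. It requires a rich family of interventions: the lower bound in (4) also holds for adaptive audits whenever $|\mathcal F|\le e^m$.

## Discussion

The table replaces the law proposed in [1]. It is consistent with the formal upper bound there, whose constant depends on the design matrix, and it shows that this constant must grow polynomially with $d$. Rescaling the features does not restore the proposed law. If they range over the ball of radius $\sqrt d$, as is natural after whitening, then $\sigma$ is replaced by $\sigma/\sqrt d$. For $\gamma\le\sigma/\sqrt d$ the rate becomes $\sigma^2\gamma^{-2}(\sqrt m+m^2/d)$, and the proposed law overstates the cost in small ecosystems.

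Several questions remain. The logarithmic factors do not match, and we count queries without bounding computation. The upper bounds require full control. The hard ecosystems have diameter $O(\gamma\sqrt m\log^2m)$, so a promise of much smaller diameter may permit cheaper audits. Finally, we count matched queries, as [1] does. The total number of evaluations when models may be queried selectively is a different quantity.

## Methods

### Measurements and Sketches

Let $A\in\mathbb R^{q\times d}$ be known. To *measure $AB$ with variance $v$*, query $a/\|a\|$ exactly $\lceil\sigma^2\|a\|^2/v\rceil$ times for each non-zero row $a$, average the responses, and multiply by $\|a\|$. The result is $AB+\Xi$, where $\Xi$ has independent centred sub-Gaussian entries with variance proxy $v$. The cost is at most
$$q+\sigma^2\|A\|_F^2/v.\tag{5}$$

For $q\le q'$, a $q\times q'$ *sketch* is $\sqrt{q'/q}$ times the first $q$ rows of a uniformly random orthogonal matrix of order $q'$.

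### The Two-Round Protocol

We describe the protocol for $\sigma\ge1$, aiming at constant additive error for $\|w\|_1\le1$. Rescaling gives (2). Removing a large component before sketching the remainder is the idea behind Hutch++ [8]. The allocation across levels is in the spirit of multilevel Monte Carlo [9], and the final combination of levels is a form of Lepski's method [10]. A design with dyadic scales is used for a single norm in [3].

Put $\bar N=N+\Lambda$. If $d\le2\bar N$, measure $B$ with variance $1/(d+\Lambda)$ and return $\widehat r(w)=\|\widehat Bw\|$.

Otherwise, let $d_\ell=\lceil2^{-\ell}d\rceil$, and let $L$ be the first index with $d_L\le2\bar N$. Set
$$h_\ell=\sqrt{d_\ell/\bar N},\qquad k=\Lambda^{3/2}\sqrt{\bar N}.$$
Draw independent $d_\ell\times d_{\ell-1}$ sketches $S_\ell$ for $1\le\ell\le L$. Put $\Omega_0=I$ and $\Omega_\ell=S_\ell\Omega_{\ell-1}$.

**First round.** For $0\le\ell\le L$, measure $\Omega_\ell B$ with variance $1/k$, obtaining $X_\ell$. Define
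$$V_0=\operatorname{range}(X_0),\qquad V_\ell=\operatorname{range}(X_\ell)+S_\ell V_{\ell-1}.$$
Let the rows of $P_\ell$ be an orthonormal basis of $V_\ell$, and put $Q_\ell=I-P_\ell^\top P_\ell$.

**Second round.** Each of the matrices
$$A_0=P_0B,\qquad R_\ell=Q_\ell\Omega_\ell B\quad(0\le\ell\le L),\qquad A_\ell=P_\ell S_\ell R_{\ell-1}\quad(1\le\ell\le L)$$
is now a known matrix times $B$. Measure $A_0$ once with variance $1/\bar N$, each $R_\ell$ twice with variance $1/k$, and each $A_\ell$ with $\ell\ge1$ twice with variance $\bar N/(kd_\ell)$. Denote the results by hats, with primes for second copies.

**Output.** Form
$$\widehat q_\ell(w)=\|\widehat A_0w\|^2+\sum_{i=1}^{\ell}\langle\widehat A_iw,\widehat A_i'w\rangle+\langle\widehat R_\ell w,\widehat R_\ell'w\rangle.$$
Let $\widehat r(w)$ be the smallest $s\ge0$ satisfying
$$|\widehat q_\ell(w)-s^2|\le C_1\big(\mathbf 1_{\{\ell\ge1\}}s^2/h_\ell+s+h_\ell\big)\qquad\text{for all }0\le\ell\le L,\tag{6}$$
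or zero if there is none. The universal constant $C_1$ is fixed in Appendix A.1.

# Appendix

## A. Upper Bounds for Active Auditing

We use two standard concentration facts [11]. If $\xi\in\mathbb R^q$ has independent centred sub-Gaussian entries with variance proxy $v$, then for fixed $a$ and $s\ge1$, each of
$$|\langle a,\xi\rangle|\le C\sqrt{vs}\,\|a\|,\qquad\|\xi\|^2\le Cv(q+s)\tag{7}$$
holds with probability at least $1-e^{-s}$.

If $S$ is a $q\times q'$ sketch and $V$ is a fixed subspace of dimension at most $N$, the Johnson–Lindenstrauss inequality on a $1/4$-net gives
$$\mathbb P\Big(\sup_{a\in V,\ \|a\|=1}\big|\|Sa\|^2-1\big|>\eta\Big)\le2\cdot9^Ne^{-cq\eta^2},\qquad0<\eta\le1.\tag{8}$$
When $q'\le2q$, the supremum never exceeds one, so (8) holds for every $\eta>0$.

### A.1 Sample Complexity of the Two-Round Protocol

**Proposition 1 (Uniform estimation in two rounds).** *Under full control, there is a two-round protocol with cost at most (1) whose output satisfies (2) with probability at least $1-\delta$, for every $B$.*

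*Proof.* It suffices to show, for $\sigma\ge1$, that the protocol in the Methods costs at most $C\sigma^2(d\sqrt m\Lambda^4+m^2)$ and has error at most a universal constant $C_2\ge1$ on $\{\|w\|_1\le1\}$. To obtain (2), multiply all responses by $8C_2/\gamma$ and report $\gamma\widehat r(w/2)/(4C_2)$.

If $d\le2\bar N$, then (7) bounds every column of $\widehat B-B$ by a constant, with probability at least $1-\delta$. This bounds the error. The cost is at most $2\sigma^2d(d+\Lambda)$, which has the required form because $d\le2m+2\Lambda$.

Assume now that $d>2\bar N$, so that $m=N$. The definitions give
$$L\le C\Lambda,\qquad1\le h_L\le\sqrt2,\qquad h_{\ell-1}\le\sqrt2\,h_\ell,\qquad\sum_{i\le\ell}h_i^{-1}\le Ch_\ell^{-1}.\tag{9}$$

*Cost.* We have $\Omega_\ell\Omega_\ell^\top=(d/d_\ell)I$. By (5), each measurement of $\Omega_\ell B$ or $R_\ell$ costs at most $d+\sigma^2dk$, and that of $A_0$ costs at most $N+\sigma^2N\bar N$. For $\ell\ge1$, the matrix $P_\ell S_\ell Q_{\ell-1}\Omega_{\ell-1}$ has at most $\min\{d_\ell,(L+1)N\}$ rows and squared operator norm at most $d/d_\ell$. One measurement of $A_\ell$ therefore costs at most
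$$d+\sigma^2(L+1)N\,\frac d{d_\ell}\,\frac{kd_\ell}{\bar N}\le d+\sigma^2(L+1)dk.$$
Since $k\le C\Lambda^2\sqrt N$, the total is at most $C\sigma^2(d\sqrt N\Lambda^4+N^2)$.

Below we apply (7) and (8) a total of $O(LN^2)$ times, each with failure probability at most $e^{-C\Lambda}$. For a sufficiently large constant, all these estimates hold together with probability at least $1-\delta$. None of these events depends on $w$. Fix $\|w\|_1\le1$ and write $r=\|Bw\|$.

*Sketching error.* Define
$$q_\ell=\sum_{i=0}^\ell\|A_iw\|^2+\|R_\ell w\|^2,$$
so that $q_0=r^2$. Because $S_\ell V_{\ell-1}\subseteq V_\ell$, we have $Q_\ell S_\ell R_{\ell-1}=R_\ell$. By Pythagoras' theorem,
$$q_\ell-q_{\ell-1}=\|S_\ell R_{\ell-1}w\|^2-\|R_{\ell-1}w\|^2.$$
The matrix $R_{\ell-1}$ depends only on sketches and first-round noise from levels below $\ell$, so it is independent of $S_\ell$. Applying (8) to its range gives $|q_\ell-q_{\ell-1}|\le Cq_{\ell-1}/h_\ell$. By (9), $q_\ell\le r^2\prod_{i\le\ell}(1+C/h_i)\le Cr^2$. Summing the increments then yields
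$$|q_\ell-r^2|\le C\mathbf 1_{\{\ell\ge1\}}r^2/h_\ell.\tag{10}$$

*Measurement error.* Write $X_\ell=\Omega_\ell B+\Xi_\ell$. Since $Q_\ell X_\ell=0$,
$$R_\ell=-Q_\ell\Xi_\ell.$$
By (7) and $d_\ell\ge\Lambda$, every column of $R_\ell$ has norm at most $C\sqrt{d_\ell/k}$, however large $B$ is. The same holds for $A_\ell$ when $\ell\ge1$, because $\|S_\ell\|^2=d_{\ell-1}/d_\ell\le2$.

Condition on the first round. Let $Z$ be one of these matrices at level $\ell$, with measurements $\widehat Z=Z+\Xi$ and $\widehat Z'=Z+\Xi'$ of variance $v\le1/k$. It has at most $d_\ell$ rows, so by (7) the columns of $\widehat Z$ also have norm at most $C\sqrt{d_\ell/k}$. We have
$$\widehat Z^\top\widehat Z'-Z^\top Z=\Xi^\top Z+\widehat Z^\top\Xi',$$
and $\Xi'$ is independent of $\widehat Z$. By (7), every entry of this matrix has magnitude at most $C\sqrt{v\Lambda d_\ell/k}$. This equals $C/\Lambda$ for $Z=A_\ell$ and $Ch_\ell/\Lambda$ for $Z=R_\ell$. Since $\|w\|_1\le1$, the same bounds hold for the quadratic forms at $w$.

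The columns of $\widehat A_0-A_0$ have norm at most $C$, and $\|A_0w\|\le r$. Hence $\big|\|\widehat A_0w\|^2-\|A_0w\|^2\big|\le C(r+1)$. Adding these errors gives
$$|\widehat q_\ell(w)-q_\ell|\le C(r+h_\ell).$$
Together with (10), this shows that $s=r$ satisfies (6) for a suitable universal $C_1$.

*Choice of level.* It follows that $\widehat r=\widehat r(w)\le r$ and, for every $\ell$,
$$r^2-\widehat r^{\,2}\le2C_1\big(\mathbf 1_{\{\ell\ge1\}}r^2/h_\ell+r+h_\ell\big).$$
If $r<h_L$, the error is at most $\sqrt2$. Otherwise, take the first $\ell$ with $h_\ell\le r$. Either $\ell=0$ or $r<\sqrt2h_\ell$, so the bracket is at most $4r$. Thus $r-\widehat r\le8C_1$. ∎

### A.2 Sample Complexity Without Feedback

**Proposition 2 (Non-adaptive auditing).** *Under full control, there is a non-adaptive audit with cost at most $C\sigma^2\gamma^{-2}d(m+\Lambda)$.*

*Proof.* Draw a $q\times d$ sketch $S$ with $q=\min\{d,\lceil C(N+\Lambda)\rceil\}$. With probability at least $1-\delta/2$, we have $\|SBw\|\ge\|Bw\|/2$ for every $w$. This follows from (8), or from orthogonality if $q=d$.

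Measure $SB$ with variance $c\gamma^2/(q+\Lambda)$. By (7), every column has error at most $\gamma/10$, with probability at least $1-\delta/2$. The distance from the measured target to the hull of the measured peers is then at most $\gamma/5$ if $\rho_t=0$, and at least $3\gamma/10$ if $\rho_t\ge\gamma$. Since $\|S\|_F^2=d$, the cost follows from (5). ∎

## B. An Ecosystem That Hides Its Uniqueness

We now construct known peers and two distributions for the target that an adaptive observer cannot distinguish. The observer may use arbitrarily many queries of arbitrary lengths, subject only to a bound on the sum of their squared lengths. This generality is needed in Appendix C.

**Proposition 3 (Indistinguishability under adaptive measurements).** *There are universal constants $c_1,c_2>0$ such that the following holds for all sufficiently large integers $p$. Put*
$$\mu=2\sqrt{\log p},\qquad T=\frac{c_1p}{\log p},\qquad g=\frac{c_2\sqrt p}{\log^{3/2}p}.$$
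*There are an orthogonal projection $\Pi$ on $\mathbb R^p$ and laws $\pi_0,\pi_1$ of a vector $z\in\mathbb R^p$ with the following properties, where*
$$\mathcal H=\operatorname{conv}\{0,\,2\mu p\,\Pi e_1,\dots,2\mu p\,\Pi e_p\}.$$

*(a) Under $\pi_0$, with probability at least $0.99$, $z\in[0,2\mu]^p$ and hence $\Pi z\in\mathcal H$.*

*(b) Under $\pi_1$, with probability at least $0.99$, $\operatorname{dist}(\Pi z,\mathcal H)\ge g$.*

*(c) Suppose a randomised procedure adaptively chooses $v_1,\dots,v_n\in\mathbb R^p$, always satisfying $\sum_i\|v_i\|^2\le T$, and observes $y_i=\langle v_i,\Pi z\rangle+\xi_i$ with independent standard Gaussian noise. Its output laws under $\pi_0$ and $\pi_1$ have total variation distance at most $0.01$.*

*Proof.* Kashin's theorem [12] states that, for each $\eta\in(0,1)$, there is $\kappa\in(0,1)$ such that every $\mathbb R^p$ has a subspace $W_0$ of codimension at most $\eta p$ on which
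$$\|v\|_1\ge\kappa\sqrt p\,\|v\|.\tag{11}$$
Fix $\eta=10^{-3}$, the corresponding $\kappa$ and $W_0$, and $\tau=\kappa/13$.

*Step 1: the priors.* We use the moment-matching construction of [4,5] and include its proof. Put
$$K=\lceil\log p\rceil,\qquad b=\tau\sqrt K/e^2,\qquad a=b/(4K^2).$$
Let $\mathsf T_K$ be the Chebyshev polynomial. Choose $0=t_0<\dots<t_K=b$ with $\mathsf T_K(1-2t_i/b)=(-1)^i$, and let $l_i$ be the Lagrange polynomials for these nodes. The sign of $l_i(-a)$ is $(-1)^i$. Therefore
$$\sum_i|l_i(-a)|=\mathsf T_K\Big(1+\frac1{2K^2}\Big)\le\mathsf T_K\big(\cosh(1/K)\big)=\cosh1<2.$$

The signed measure $\delta_{-a}-\sum_il_i(-a)\delta_{t_i}$ annihilates polynomials of degree at most $K$. Its positive and negative parts have equal mass, at most $3/2$. Normalise them to probability measures $\nu_1$ and $\nu_0$, respectively. Both are supported in $[-b,b]$ and have the same first $K$ moments. Moreover, $\nu_0$ is supported in $[0,b]$, while $\nu_1(\{-a\})\ge2/3$.

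Let $\psi_h$ be the density of $\nu_h*\mathcal N(0,\tau^2)$. Expanding in Hermite polynomials relative to $\mathcal N(0,\tau^2)$ and applying Cauchy–Schwarz, as in [13], gives
$$\|\psi_0-\psi_1\|_{L^1}^2\le\sum_{j>K}\frac{4(b/\tau)^{2j}}{j!}\le4\sum_{j>K}e^{-3j}\le p^{-3}.\tag{12}$$

To draw $z\sim\pi_h$, first choose a uniformly random subset $S\subseteq\{1,\dots,p\}$. Then independently draw $z_i\sim\mathcal N(\mu,1)$ for $i\in S$ and $z_i\sim\nu_h$ for $i\notin S$. With probability at least $1-2/p$, all Gaussian coordinates lie in $[0,2\mu]$. This proves (a) for any $\Pi$. It also shows that, under either prior,
$$\mathbb P(\|z\|^2>16p\log p)\le2/p.\tag{13}$$

*Step 2: the projection and the margin.* Let $D$ be a diagonal matrix of independent uniform signs, and let $\Pi$ project onto $W=DW_0$. Inequality (11) also holds on $W$. Under $\pi_1$, the set $J=\{i:z_i=-a\}$ contains each index independently with probability at least $1/3$. Thus $|J|\ge p/4$ with probability $1-o(1)$. Condition on such a $z$.

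Assign to each $f\in W_0^\perp$ the sign pattern $s$ with $s_i=1$ if $f_i>0$ and $s_i=-1$ otherwise. These patterns have VC dimension at most $\eta p$. By the Sauer–Shelah lemma [11], there are at most $(e/\eta)^{\eta p}\le e^{p/64}$ of them. For each pattern, Hoeffding's inequality bounds by $e^{-p/32}$ the probability that $D_{ii}s_i=1$ for fewer than $|J|/4$ indices in $J$. Hence, with probability $1-o(1)$, every vector in $W^\perp$ is non-negative on at least $p/16$ indices of $J$.

Every point of $\mathcal H$ is $\Pi z'$ for some coordinatewise non-negative $z'$. Write $\Pi z-\Pi z'=z-z'-f$ with $f\in W^\perp$. At least $p/16$ coordinates of this vector are at most $-a$. Its norm is therefore at least $a\sqrt p/4$, which is at least $g$ for a suitable $c_2$. By averaging, we can fix $D$ so that (b) holds.

*Step 3: a fixed design rarely avoids the Gaussian coordinates.* To prove (c), condition on the procedure's random seed and replace each $v_i$ by $\Pi v_i$. For a transcript $y\in\mathbb R^n$, let $U=U(y)$ have rows $v_i^\top$. Row $i$ depends only on $y_{<i}$, all rows lie in $W$, and $\|U\|_F^2\le T$.

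Write $I_S$ for the coordinate projection onto $S$. Call the pair $(S,y)$ *good* if
$$\Gamma_{S,y}=I_n+U(I_S-\tau^2I_{S^c})U^\top$$
is positive definite, and *bad* otherwise. We claim that, for every fixed $y$,
$$\mathbb P_S\big((S,y)\text{ is bad}\big)\le(17/\kappa)^Te^{-\kappa^2p/8}.\tag{14}$$

Let $F\subseteq W$ be spanned by the right singular vectors of $U$ whose singular values exceed one. Then $\dim F\le T$. For a unit vector $f\in F$, the variable $\|I_Sf\|_1$ has mean at least $\kappa\sqrt p/2$ by (11). Hoeffding's inequality gives $\|I_Sf\|_1\ge\kappa\sqrt p/4$, and hence $\|I_Sf\|\ge\kappa/4$, except with probability $e^{-\kappa^2p/8}$. Take a union bound over a $\kappa/8$-net of the unit sphere of $F$. Outside an event whose probability is at most the right side of (14),
$$\|I_Sf\|\ge\kappa\|f\|/8\qquad\text{for all }f\in F.$$

Suppose this holds, and take a non-zero $\omega\in\mathbb R^n$. The vector $v=U^\top\omega$ equals $f+f'$, where $f\in F$ and $\|f'\|\le\|\omega\|$. Consequently,
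$$\|v\|\le\frac8\kappa\big(\|I_Sv\|+\|\omega\|\big)+\|\omega\|\le\frac9\kappa\big(\|I_Sv\|+\|\omega\|\big).$$
Thus $\tau^2\|v\|^2\le\frac{162}{169}(\|I_Sv\|^2+\|\omega\|^2)$, which gives $\omega^\top\Gamma_{S,y}\omega>0$. This proves (14).

*Step 4: an adaptive design rarely avoids them.* We combine a Gaussian mixture bound of the kind in [14] with the change-of-measure principle of [15]. Let $\varphi_\Gamma$ denote the centred Gaussian density with covariance $\Gamma$. Given $z$, the transcript has density
$$P_z(y)=\varphi_{I_n}(y-U(y)z).$$
For $\lambda>0$, let $\bar P$ be the mixture of these densities over $z\sim\mathcal N(0,\lambda I_p)$. With $\zeta\sim\mathcal N(0,I_p)$, a change of variables and Jensen's inequality give, for every $y$ and $z$,
$$\bar P(y)=\mathbb E_\zeta\Big[P_{z+\sqrt\lambda\zeta}(y)\,e^{-\|z\|^2/(2\lambda)-\langle z,\zeta\rangle/\sqrt\lambda}\Big]\ge P_z(y)\,e^{-\lambda T/2-\|z\|^2/(2\lambda)}.$$
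Choose $\lambda=4\sqrt{p\log p/T}$. Whenever $\|z\|^2\le16p\log p$, we obtain $P_z\le e^{4\sqrt{c_1}p}\bar P$.

The density $\bar P$ does not depend on $S$. By (13) and (14), under either prior the actual transcript satisfies
$$\mathbb P_h\big((S,y)\text{ is bad}\big)\le\frac2p+e^{4\sqrt{c_1}p}(17/\kappa)^Te^{-\kappa^2p/8}\le\frac2p+e^{-\kappa^2p/16},\tag{15}$$
provided $c_1$ is sufficiently small.

*Step 5: good transcripts are almost uninformative.* Let $f_h(y\mid S)$ be the transcript density given $S$. For fixed $y$ the matrix $U$ is fixed, so integrating out the Gaussian coordinates gives
$$f_h(y\mid S)=\mathbb E_{\zeta\sim\nu_h^{\otimes p}}\,\varphi_{I_n+UI_SU^\top}\big(y-U(\mu\mathbf 1_S+I_{S^c}\zeta)\big).$$
The covariance here equals $\Gamma_{S,y}+\tau^2UI_{S^c}U^\top$. For a good pair, we can therefore transfer its second summand to $\zeta$ by Gaussian convolution:
$$\mathbf 1_{\rm good}\,f_h(y\mid S)=\int k_{S,\zeta}(y)\,\psi_h^{\otimes p}(\zeta)\,d\zeta.\tag{16}$$
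Here $k_{S,\zeta}(y)=\varphi_{\Gamma_{S,y}}\big(y-U(\mu\mathbf 1_S+I_{S^c}\zeta)\big)$ for good pairs, and $k_{S,\zeta}(y)=0$ otherwise.

Although its mean and covariance depend on $y$, the function $k_{S,\zeta}$ has integral at most one. Indeed, the leading $i\times i$ block $\Gamma^{(i)}$ of $\Gamma_{S,y}$ and the first $i$ coordinates of the mean depend only on $y_{<i}$. The factorisation of a Gaussian density into successive conditional densities is a pointwise identity. It expresses $k_{S,\zeta}(y)$ as a product of $n$ factors. The $i$th factor is zero unless $\Gamma^{(i)}\succ0$, and is otherwise a Gaussian density in $y_i$ whose parameters depend only on $y_{<i}$. Integrating in the order $y_n,\dots,y_1$ proves the assertion.

By (16) and (12), for every $S$,
$$\int\mathbf 1_{\rm good}\,|f_0(y\mid S)-f_1(y\mid S)|\,dy\le\|\psi_0^{\otimes p}-\psi_1^{\otimes p}\|_{L^1}\le p^{-1/2}.$$
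Together with (15), this bounds the total variation distance between the transcript laws by $p^{-1/2}+2/p+e^{-\kappa^2p/16}$. The bound is uniform over seeds and $n$, and is below $0.01$ for large $p$. ∎

## C. Minimax Lower Bounds

### C.1 The Cost of Locating a Hidden Subspace

We first bound how quickly an auditor can align its queries with a randomly embedded ecosystem.

**Proposition 4 (Growth of alignment).** *Let $H\in\mathbb R^{d\times p}$ have independent $\mathcal N(0,1/d)$ entries, and let $G\in\mathbb R^{p\times N}$ be fixed, with $\|G\|\le s$ and $s>0$. Suppose a procedure adaptively chooses $u_1,\dots,u_n$ in the unit ball and observes $G^\top H^\top u_i$ with independent standard Gaussian noise. Then, for every $i\le n$,*
$$\mathbb E\|H^\top u_i\|^2\le\frac{27p}{d}+\frac{8ns^2}{d^2}.$$

*Proof.* The observations can be simulated from $sH^\top u_i+\mathcal N(0,I_p)$ by applying $G^\top/s$ and adding independent Gaussian noise with covariance $I-G^\top G/s^2$. We may therefore assume that the procedure sees these stronger observations, and condition on all auxiliary randomness.

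After $i$ observations, the columns of $H$ are conditionally independent Gaussians with common covariance
$$\Sigma_i=\Big(dI+s^2\sum_{j\le i}u_ju_j^\top\Big)^{-1}.$$
Let $M_i$ be the conditional mean of $H$, so that $M_0=0$. Gaussian conditioning gives
$$M_i=M_{i-1}+a_i\zeta_i^\top,\qquad\Sigma_i=\Sigma_{i-1}-a_ia_i^\top,\qquad a_i=\frac{s\Sigma_{i-1}u_i}{\sqrt{1+s^2u_i^\top\Sigma_{i-1}u_i}},$$
where $a_i$ is determined by the past and $\zeta_i$ is $\mathcal N(0,I_p)$ given the past. Thus $\Psi_i=\sum_{j\le i}a_ja_j^\top$ satisfies
$$\Psi_i\preceq I/d,\qquad\operatorname{tr}\Psi_i\le ns^2/d^2.\tag{17}$$

We apply the method of mixtures [16]. For a unit vector $w\in\mathbb R^p$ and any $\omega\in\mathbb R^d$, successive conditioning gives
$$\mathbb E\exp\big(\omega^\top M_iw-\tfrac12\omega^\top\Psi_i\omega\big)=1.$$
Integrating over $\omega\sim\mathcal N(0,dI)$ yields
$$\mathbb E\Big[\det(I+d\Psi_i)^{-1/2}\exp\Big(\tfrac12(M_iw)^\top(I/d+\Psi_i)^{-1}M_iw\Big)\Big]=1.$$
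By (17), $\mathbb E\exp(d\|M_iw\|^2/4)\le\exp(ns^2/(2d))$.

The norm $\|M_i\|$ is at most twice the maximum of $\|M_iw\|$ over a $1/2$-net with at most $5^p$ points. Jensen's inequality therefore gives
$$\mathbb E\|M_i\|^2\le\frac{16}d\Big(p\log5+\frac{ns^2}{2d}\Big).$$
Finally, the conditional expectation of $\|H^\top u_i\|^2$ given the past is
$$\|M_{i-1}^\top u_i\|^2+p\,u_i^\top\Sigma_{i-1}u_i\le\|M_{i-1}\|^2+p/d.$$
Since $16\log5+1<27$, the result follows. ∎

### C.2 Adaptive and Non-Adaptive Audits

**Proposition 5 (Minimax lower bounds).** *Suppose the noise is $\mathcal N(0,\sigma^2)$. Every audit with cost $n$ satisfies*
$$n\ge c\,\frac{\sigma^2}{\gamma^2}\frac{d\sqrt m+m^2}{\log^4(2m)}.$$
*The bound with $m^2$ alone holds even if the peers are known. If the audit is non-adaptive, or if $|\mathcal F|\le e^m$, then*
$$n\ge c\,\frac{\sigma^2}{\gamma^2}\frac{dm}{\log^4(2m)}.$$

*Proof.* First take all peers to be zero. Compare the zero target with a target $\beta$ drawn uniformly from the sphere of radius $\gamma$. By convexity and the chain rule, the relative entropy from the null transcript law to the mixture is at most
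$$\mathbb E_\beta\,\mathbb E_0\sum_i\frac{\langle u_i,\beta\rangle^2}{2\sigma^2}\le\frac{n\gamma^2}{2d\sigma^2}.$$
An audit requires total variation distance at least $1/2$, so Pinsker's inequality gives $n\ge d\sigma^2/\gamma^2$. This proves all claims when $m$ is bounded by a universal constant.

For larger $m$, apply Proposition 3 with $p=\lfloor m/16\rfloor$. Let $B_0\in\mathbb R^{p\times N}$ have target column $\Pi z$, peer columns $2\mu p\,\Pi e_1,\dots,2\mu p\,\Pi e_p$, and zeros elsewhere. Since $N\ge p+2$, its peer hull is $\mathcal H$.

Let $H\in\mathbb R^{d\times p}$ be independent of $z$, with least singular value at least $1/2$ with probability at least $0.99$. Consider the ecosystem
$$B=\frac{2\gamma}{g}HB_0.$$
Its margin is zero with probability at least $0.99$ under $\pi_0$, and at least $\gamma$ with probability at least $0.98$ under $\pi_1$. For the audit's queries $u_i$, put
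$$\alpha=\frac{2\gamma}{g\sigma},\qquad\mathcal E=\alpha^2\sum_i\|H^\top u_i\|^2.$$

A procedure as in Proposition 3(c) can simulate this audit. It draws $H$, generates the peer responses itself, and obtains each target response, divided by $\sigma$, by querying $v_i=\alpha H^\top u_i$. If the next query would exceed the budget $T$, it stops and declares the target unique. Under $\pi_1$, this procedure declares redundancy with probability at most $0.27$. By Proposition 3(c), it does so with probability at most $0.28$ under $\pi_0$. The untruncated audit declares redundancy with probability at least $0.74$ under $\pi_0$. Hence $\mathbb P_0(\mathcal E>T)\ge0.46$. With $\mathcal A=\{z\in[0,2\mu]^p\}$, we conclude that
$$\mathbb E_0[\mathcal E\mathbf 1_{\mathcal A}]\ge T/3.\tag{18}$$
We use (18) in three ways, noting that $T/\alpha^2=c\,\sigma^2\gamma^{-2}p^2/\log^4p$.

*Known peers.* Take $H$ to be a fixed isometric embedding. The peers are then deterministic and $\mathcal E\le\alpha^2n$. Thus $n\ge c\sigma^2\gamma^{-2}p^2/\log^4p$.

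*Non-adaptive designs and small feature sets.* From now on, let $H$ have independent $\mathcal N(0,1/d)$ entries. Since $p\le d/16$, its least singular value is at least $1/2$ with probability at least $1-e^{-d/32}$ [17]. For a non-adaptive audit, $\mathbb E\|H^\top u_i\|^2\le p/d$. For finite $\mathcal F$, the estimate $\mathbb E\exp(d\|H^\top u\|^2/4)\le2^{p/2}$ and Jensen's inequality give
$$\mathbb E\max_{u\in\mathcal F}\|H^\top u\|^2\le\frac{4\log|\mathcal F|+2p}{d}.$$
In either case of the proposition, $\mathbb E_0\mathcal E\le C\alpha^2np/d$. By (18), $n\ge c\sigma^2\gamma^{-2}dp/\log^4p$.

*Arbitrary adaptive designs.* On $\mathcal A$, we have $\|B_0\|\le\|z\|+2\mu p\le4\mu p$. Condition on $z$ and apply Proposition 4 with $G=\alpha B_0$ and $s=4\alpha\mu p$. Writing $\chi=\alpha^2n/d$, we obtain from (18)
$$\frac{c_1p}{3\log p}\le27\chi p+512\chi^2p^2\log p.$$
It follows that $\chi\ge c/(\sqrt p\log p)$, and therefore
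$$n=\frac{\chi d}{\alpha^2}\ge c\,\frac{\sigma^2}{\gamma^2}\frac{d\sqrt p}{\log^4p}.$$
Combining this with the bound for known peers, and using $m/32\le p\le m$, completes the proof. ∎
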